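# The Price of Non-Parametric Detection on Sparse Ordered Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study community detection on sparse hypergraphs whose hyperedges are ordered $k$-tuples, $k\ge3$, generated by an unknown non-symmetric kernel. The $q$ labels are equally likely, expected degrees do not depend on them, and $q$ is at most a small power of the number $N$ of vertices. Let $\kappa$ be the Kesten–Stigum ratio and $T=k(k-1)$. If the kernel is known, $\kappa>1$ suffices for a correlation with the labels that is inverse polynomial in $q$. We construct one statistic that achieves this for all kernels with $\kappa>(\sqrt T+1)/2$. Conversely, if $q\ge\log N$ and $\kappa<T/(2\sqrt{T-1})$, we give a random kernel on which every kernel-independent polynomial of degree up to a small power of $q$ fails. For low-degree polynomials, the non-parametric threshold is therefore $\sqrt T/2$ up to an additive $1/2$. For the assortative block model with an unknown relabeling in each position of the hyperedge, the low-degree threshold is exactly $\kappa=T/(3k-4)$. Above it, the relabelings are learned exactly in polynomial time.

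## I. Introduction

Belief propagation needs the rule that generated a network. Spectral methods are attractive because they do not. On sparse graphs, the non-backtracking matrix [2], [3] reaches the Kesten–Stigum threshold of belief propagation [4] with no knowledge of the model. Angelini, Caltagirone, Krzakala and Zdeborová [1] extended this method to hypergraphs and proposed it as a way of learning the kernel, that is, the rule that produces the hyperedges. Their threshold was proved achievable in [5], [6], and [7] treats hyperedges of mixed sizes. For graphs, the part of a kernel that lies above the threshold can be learned efficiently [8].

These results concern symmetric kernels. In a logical constraint, or a triple formed by a user, an item and a rating, the positions play different roles. The authors of [1] expected this case to be unproblematic. Liu, Mohanty and Raghavendra [9] reached the threshold for general kernels, but with matrix weights computed from the kernel. Referring to [1], they left open whether a non-parametric method can do as well. For a fixed number $q$ of labels one may search over the weights, at a cost exponential in $q$. The issue is whether such a search can be avoided.

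Here we show that, for low-degree polynomials, it cannot, and we measure what is lost without it. A single statistic works for every kernel at about $k/2$ times the Kesten–Stigum density, and this factor is optimal up to an additive $1/2$. For the block model of [1] with unknown relabelings we find the transition exactly. At average degree $c$ and signal strength $\lambda$, the condition $c\lambda^2(k-1)>1$ is replaced by
$$c\lambda^2\,(3-4/k)>1 .$$

The reason is a difference between two norms. Let $M_t$ be the channels between pairs of positions. Belief propagation is governed by $\|\sum_t M_t\otimes M_t\|$. In our examples, a method that ignores the kernel is governed by $\|\sum_t M_t\otimes M'_t\|$, where $M'$ comes from an independent draw of the kernel. The gap between such norms is familiar in operator space theory [10], [11] and goes back to Kesten [12].

Low-degree bounds [13], [14] are standard evidence of computational hardness, though they do not cover all algorithms. Sharp bounds for estimation with known parameters were obtained in [15], and for many communities in [16]; see [17] for planted hypergraphs. Kawamoto [18] argued, by methods of statistical physics, that learning parameters by expectation–maximization can shift the threshold of that algorithm. Our bound covers every low-degree polynomial, including those that estimate the kernel on one part of the hypergraph and use it on another.

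Sec. II describes the algorithm, and Sec. III gives the model and the results. Sec. IV analyzes the algorithm. Sec. V derives a hardness criterion for a general prior on kernels. Sec. VI treats two examples, and Sec. VII concludes.

## II. Non-Parametric Detection Algorithm

A hyperedge $e$ is an ordered $k$-tuple of distinct vertices of $[N]$, and $Y_e\in\{0,1\}$ records its presence. Let $r=\alpha/N^{k-1}$ be the density, so that the average degree is $c=k\alpha$ asymptotically. For a set $J$ of tuples put $\bar Y_J=\prod_{e\in J}(Y_e-r)$. Components, cycles and forests refer to the bipartite incidence graph of vertices and tuples.

A *type* is a pair $t=(i,j)$ of distinct positions, and $\bar t=(j,i)$. The set $\mathcal T$ of types has $T=k(k-1)$ elements. A *path* $\Gamma$ from $u$ to $v$ consists of tuples $e_1,\dots,e_\ell$ and vertices $u=v_0,\dots,v_\ell=v$ with $v_{n-1},v_n\in e_n$ and no other repetition of vertices. Its *word* $w(\Gamma)\in\mathcal T^\ell$ lists the positions of $v_{n-1}$ and $v_n$ in $e_n$.

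Given real $d\times d$ matrices $W_t$ with $W_{\bar t}=W_t^\top$, write $W_w=W_{w_1}\cdots W_{w_\ell}$. For an index $o$, define
$$S^o_{uv}=\sum_{\Gamma:u\to v}W_{w(\Gamma)}(o,o)\,\bar Y_\Gamma . \tag{1}$$
This is a centered, self-avoiding version of a power of a weighted non-backtracking matrix, as in [9], [13]. What is new is the choice of weights.

- Fix a constant $R$, and an even $\ell$ close to a large multiple of $\log N$.
- On the space with orthonormal basis indexed by finite words over $\mathcal T$, let $L_t$ prepend the letter $t$. Let $W_t$ be the compression of $L_t+L_{\bar t}^\top$ to words of length at most $R$.
- Score the hypothesis that $u$ and $v$ have the same label by $\sum_o S^o_{uv}$.

The sums (1) can be evaluated to any inverse polynomial accuracy, with high probability, in polynomial time. There are $N^{O(1)}$ words, and color coding [19] applies to each. Indeed, a random coloring with $(k-1)\ell+1$ colors makes a path colorful with probability $N^{-O(1)}$, colorful paths are summed by dynamic programming, and $\mathbb E\sum_\Gamma|\bar Y_\Gamma|=N^{O(1)}$ in the model below.

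## III. The Model

The labels $\sigma_1,\dots,\sigma_N$ are independent and uniform in $[q]$. A *kernel* is a function $p:[q]^k\to[0,\infty)$ such that, for uniform arguments, $\mathbb E[p\mid a_i]=1$ for every position $i$. Thus expected degrees do not depend on labels, and $p\le q^{k-1}$. Given the labels, the $Y_e$ are independent with
$$\mathbb P(Y_e=1)=r\,p_e,\qquad p_e=p(\sigma_{e_1},\dots,\sigma_{e_k}).$$
Define
$$M_{(i,j)}(a,b)=\frac{\mathbb E[p\mid a_i=a,\,a_j=b]-1}{q},\qquad \kappa=\alpha\Big\|\sum_t M_t\otimes M_t\Big\| .$$
The condition $\kappa>1$ is the instability of the factorized fixed point of belief propagation [9]. For symmetric kernels it is the condition of [1].

Our two examples have a parameter $\lambda\in(0,1)$.

- **Scrambled block model.** For permutations $\pi_1,\dots,\pi_k$ of $[q]$,
$$p(a)=1-\lambda+\lambda q^{k-1}\mathbf 1\{\pi_1(a_1)=\dots=\pi_k(a_k)\}.$$
Equal permutations give the assortative model of [1]. Put $\mu=\lambda$ and $\rho=3k-4$.
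- **Pairwise constraints.** For permutations $\pi_{ij}$, $i<j$,
$$p(a)=1-\lambda+\frac{2\lambda q}{T}\sum_{i<j}\mathbf 1\{a_j=\pi_{ij}(a_i)\}.$$
Put $\mu=2\lambda/T$ and $\rho=2\sqrt{T-1}$.

In both cases $M_t=\mu(U_t-\Pi)$, where $U_t$ is a permutation matrix and $\Pi$ has all entries $1/q$. Hence $\kappa=\alpha\mu^2T$, whatever the permutations.

As in [16], we measure an estimator $f(Y)$ by
$$\operatorname{Corr}_p(f)=\frac{\mathbb E[fx]}{\sqrt{\mathbb Ef^2\;\mathbb Ex^2}},\qquad x=\mathbf 1\{\sigma_1=\sigma_2\}-\frac1q ,$$
with the kernel fixed. The natural target for general kernels is an inverse power of $q$, since a kernel may depend on only one bit of each label. For a labeling we use the overlap of [1], $Q=(\text{agreement}-1/q)/(1-1/q)$, where the fraction of agreeing labels is maximized over renamings.

Throughout, $k\ge3$, $\alpha$ and $\lambda$ are fixed and $N$ is large. The positive constants $C$ (large) and $\gamma$ (small) do not depend on $N$, $q$ or the kernel.

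**Theorem 1 (all kernels).** *Fix $\varepsilon>0$. There are $\gamma,C$ such that the following holds for $2\le q\le N^\gamma$.*

*(a) If $\kappa\ge1+\varepsilon$, a polynomial of degree $O(\log N)$ built from $p$ has $\operatorname{Corr}_p\ge q^{-C}$. For symmetric kernels it can be chosen independently of $p$.*

*(b) The score of Sec. II, which depends only on $N,k,\alpha,\varepsilon$, has $\operatorname{Corr}_p\ge q^{-C}$ for every kernel with $\kappa\ge(\sqrt T+1)/2+\varepsilon$.*

**Theorem 2 (hardness).** *Take either example, with independent uniform permutations and $\kappa<T/\rho$. There is $\gamma$ such that, if $\log N\le q\le N^\gamma$, then*
$$\sup_{\deg f\le q^\gamma}\ \mathbb P_\pi\big(\operatorname{Corr}_p(f)>N^{-1/3}\big)\to0 .$$

Here $f$ may depend on everything except the permutations. The degree $q^\gamma$ is superlogarithmic once $q$ exceeds a suitable power of $\log N$.

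Let $\kappa_*$ be the infimum of the constants that can replace $(\sqrt T+1)/2$ in Theorem 1(b) for all $\alpha$, if any kernel-independent polynomial of degree $O(\log N)$ is allowed. The pairwise example and Theorem 1 give
$$\frac{\sqrt T}{2}<\frac{T}{2\sqrt{T-1}}\le\kappa_*\le\frac{\sqrt T}{2}+\frac12 . \tag{2}$$
For $k=3$ this reads $1.34<\kappa_*<1.73$. For the scrambled model, Theorem 2 is sharp.

**Theorem 3 (learning the rule).** *Consider the scrambled model with $\alpha,\lambda,q$ known. In each case below there are $\gamma,Q_0>0$ such that the statement holds for $\log N\le q\le N^\gamma$.*

*(a) Let $\kappa>T/(3k-4)$, and let the permutations be arbitrary and unknown. A polynomial-time algorithm outputs the kernel exactly, up to renaming labels, with probability $1-o(1)$. It also outputs a labeling with $Q\ge Q_0$ with probability at least $0.99$.*

*(b) Let $\kappa>1$, and let the permutations be uniformly random and given to the algorithm. Then the same overlap guarantee is achieved in polynomial time.*

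## IV. Properties of $S$ on the Planted Model

Write $p_H=\prod_{e\in H}p_e$, and similarly $(p-1)_H$. We use two consequences of the definitions.

- If $H$ is a forest, then $\mathbb Ep_H=1$.
- Along a path with word $w$ and end labels $a,b$, the average of $\prod(p_e-1)$ over the other labels is $qM_w(a,b)$.

Assume $\|W_t\|\le2$. Let $s,m$ be numbers, bounded away from zero, such that
$$s\ge\Big\|\sum_tW_t\otimes M_t\Big\|,\qquad m\ge\Big\|\sum_tW_t\otimes W_t\Big\| .$$
Suppose that $\theta=m/(\alpha s^2)$ is at most a constant less than $1$. Put $\tilde S_{uv}=N(\alpha s)^{-\ell}S^o_{uv}$. Every word is carried by the same number $(1+o(1))N^{(k-1)\ell-1}$ of paths from $u$ to $v$, so
$$\mathbb E[\tilde S_{uv}\mid\sigma_u=a,\sigma_v=b]=(1+o(1))\,\frac q{s^\ell}\Big(\sum_tW_t\otimes M_t\Big)^{\ell}_{(o,a),(o,b)} . \tag{3}$$
The factor $1+o(1)$ does not depend on $o,a,b$.

**Lemma 1.** *Let $qd$ be at most a small power of $N$, and condition on the labels of the endpoints. For distinct $u,v,u',v'$:*

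1. *$\mathbb E\tilde S_{uv}^2\le(qd)^C$.*
2. *$\mathbb E\tilde S_{uv}\tilde S_{u'v'}$ is within $N^{-1/2}$ of the product of the means (3).*
3. *Up to an error $N^{-1/2}$, only pairs of paths that share fewer than $\ell$ initial tuples and then stay disjoint contribute to $\mathbb E\tilde S_{uv}\tilde S_{uv'}$.*

*Proof.* Consider two paths with $z\in\{0,1,2\}$ common endpoints. Suppose that their intersection has $y\ge1$ components and contains $j$ tuples. For each $y$ there are at most $(C\ell)^{Cy}$ intersection patterns. Apart from the endpoints, the union has $(k-1)(2\ell-j)-2+z-y$ vertices.

Except for $O(y)$ tuples, the union splits into $O(y)$ subpaths that meet the rest only at their ends. Each belongs to one path or to both. Fix the orderings of the exceptional tuples and the matrix indices of the weights at all cuts. There are $(Cd)^{Cy}$ choices.

An unshared subpath of length $n$ contributes $r^n$ times
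$$q\sum_wW_w(i,i')M_w(a,b),$$
which is at most $qs^n$ in absolute value, whatever the end labels. An unshared exceptional tuple contributes at most $2rq^{k-1}$.

A shared tuple contributes $\mathbb E[(Y_e-r)^2\mid\sigma]=r(1-r)\hat p_e$, where $\hat p=(p(1-2r)+r)/(1-r)$ is again a kernel. The shared tuples form a forest, so their factors $\hat p_e$ average to at most $q^4$ given the endpoint labels. The weights on a shared subpath of length $n$, in either relative direction, satisfy
$$\sum_w|W_w(i,i')W_w(l,l')|\le m^n$$
by Cauchy–Schwarz. After normalization, the pattern therefore contributes at most
$$N^{z-y}(qd)^{Cy}\theta^j .$$

Patterns with $y>z$ sum to $o(N^{-1/2})$. If $y=z$, the paths share only an initial and a final stretch, and there are $O(j+1)$ patterns. These sum to at most $(qd)^C$, and those with $j=\ell$ are negligible. The only case with $y<z$ is that of identical paths. It contributes at most $N(qd)^C\theta^\ell\le1$.

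Finally, disjoint pairs occur only for $z=0$. They give the product of the means times $1+O(\ell^2/N)$. ∎

*Proof of Theorem 1.* Take $s=\|\sum_tW_t\otimes M_t\|$, and let $f$ be the sum of $\tilde S_{12}$ over $o$. The normalization does not affect the correlation. The matrix in (3) is symmetric and $\ell$ is even, so
$$\mathbb E[fx]=\frac{1+o(1)}{q\,s^\ell}\operatorname{tr}\Big(\sum_tW_t\otimes M_t\Big)^\ell\ge\frac{1+o(1)}q .$$
By Lemma 1, $\operatorname{Corr}_p(f)\ge(qd)^{-C}$ provided that $\theta$ is bounded below $1$.

For (a), take $W_t=M_t$, so that $s=m=\kappa/\alpha$ and $\theta=1/\kappa$. For a symmetric kernel, $W_t=1$ gives the same $\theta$.

For (b), the $L_t$ are isometries with orthogonal ranges. Hence $\|\sum_tL_t\otimes L_t\|=\sqrt T$ and $\|\sum_tL_t\otimes L_{\bar t}^\top\|\le1$. We may thus take $m=2\sqrt T+2$.

Put $\Lambda=\kappa/\alpha$. The map $X\mapsto\sum_tM_tXM_t^\top$ preserves the positive semidefinite cone and has spectral radius $\Lambda$. By Perron–Frobenius it has an eigenvector $X\succeq0$ with eigenvalue $\Lambda$ and trace $1$. Consider the matrix-valued test vector
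$$\xi=\sum_{|w|\le R}\Lambda^{-|w|/2}\,e_w\otimes M_wX^{1/2}.$$
Each of its $R+1$ levels has norm $1$, and $\sum_tL_t\otimes M_t$ maps each level to $\sqrt\Lambda$ times the next. Therefore $s\ge2\sqrt\Lambda\,R/(R+1)$, and
$$\theta\le\frac{\sqrt T+1}{2\kappa}\Big(1+\frac1R\Big)^2 .$$
A large $R$, depending only on $k$ and $\varepsilon$, completes the proof. ∎

## V. Low-Degree Polynomials and Phase Transitions

Now let the kernel be drawn from a prior, and let primes denote an independent draw. Given deterministic numbers $c_w$, define
$$\mathcal K=\alpha\sum_tM_t\otimes M_t',\qquad \Phi_\ell=\alpha^\ell\sum_{w\in\mathcal T^\ell}(\operatorname{tr}M_w-c_w)(\operatorname{tr}M'_w-c_w).$$
The first quantity controls paths. The second controls what cycles reveal about the kernel.

**Proposition 2.** *Suppose that $p\ge p_0$ for a constant $p_0>0$, that $D$ is large, and that $qD$ is at most a small power of $N$. Suppose also that*
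$$\mathbb E\|\mathcal K\|^D\le1,\qquad \|\Phi_\ell\|_{L^D}\le D^{-5}\quad(\ell\le D). \tag{4}$$
*Then every $f$ of degree at most $D$ satisfies $(\mathbb E[fx])^2\le (qD)^CN^{-1}\,\mathbb Ef^2$, with expectations including the prior.*

*Proof.* We follow the duality strategy of [14], [15]. We construct $\psi$ with $\mathbb E[f\psi]=\mathbb E[fx]$ for all such $f$, and then bound $\mathbb E\psi^2$.

*Step 1: a dual family.* Order all tuples, first by their vertex sets. For a set $H$ of tuples, let $H^\circ$ be the maximal subforest chosen greedily in this order. Put
$$\psi_H=p_{H^\circ}\prod_{e\in H}\frac{Y_e-rp_e}{p_e(1-rp_e)} .$$
Conditioning on labels and kernel shows that the $\psi_H$ are orthogonal. For $|H|\le D$ it also gives
$$\mathbb E\psi_H^2\le2r^{|H|}p_0^{-|H\setminus H^\circ|},\qquad \mathbb E[\psi_H\bar Y_J]=\mathbf 1\{H\subseteq J\}\,r^{|J|}B(H,J),$$
where $B(H,J)=\mathbb E[p_{H^\circ}(p-1)_{J\setminus H}]$. Since $B(J,J)=1$, the triangular system
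$$\sum_{H\subseteq J}u_HB(H,J)=A(J),\qquad A(J)=\mathbb E[x\,(p-1)_J], \tag{5}$$
has a unique solution. Then $\psi=\sum_{|H|\le D}u_H\psi_H$ has the required property, and
$$\mathbb E\psi^2\le2\sum_{|J|\le D}r^{|J|}p_0^{-|J\setminus J^\circ|}u_J^2 . \tag{6}$$

*Step 2: the sets that contribute.* Call the vertices $1,2$ *roots*. A vertex is *essential* in $J$ if it is a root or lies in at least two tuples of $J$.

If some $e\in J$ has at most one essential vertex, then $u_J=0$. Indeed, averaging over its other vertices annihilates $A(J)$ and every $B(H,J)$ with $e\notin H$. The terms with $e\in H\ne J$ vanish by induction.

In the remaining sets $J$, call a tuple a *link* if it has two essential vertices, and a *junction* if it has more. Join links at non-root vertices of degree two. This produces *chains*, and also $n_c$ components that are root-free cycles of links, which we call *free cycles*. Chains and junctions are the *parts* of $J$. Parts and free cycles are its *blocks*. Every $H\subseteq J$ with $u_H\ne0$ is a union of blocks.

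Let $V$ be the number of non-root vertices of $J$, and put $\nu=(k-1)|J|-V$. If $d_e$ is the number of essential vertices of $e$, counting incidences gives
$$2\nu=\sum_e(d_e-2)+\sum_{v\text{ essential, non-root}}(\deg v-2)+\deg1+\deg2 .$$
So there are at most $2\nu$ junctions and $6\nu$ chain ends, hence at most $5\nu$ parts. If $\nu=0$, there are only free cycles, and $u_J=0$ because $x$ is centered and independent of them.

Deleting one tuple from each block leaves a forest. Since $|J\setminus J^\circ|$ is at most the cycle rank of $J$, it is at most $5k\nu+n_c$.

*Step 3: centering the cycles.* Fix $J$, fix a traversal of each free cycle, and restrict (5) to unions of blocks. Given the kernel, a free cycle with word $w$ contributes a factor $\operatorname{tr}M_w$ to $A(H')$. It contributes the same factor to $B(H,H')$ if it lies in $H'\setminus H$, and a factor $1$ if it lies in $H$.

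For each $H'$, take the equations obtained by deleting a subset of its free cycles. Multiply each by the product of $-c_w$ over the deleted cycles, and add them. This gives the same system with $\operatorname{tr}M_w-c_w$ in place of $\operatorname{tr}M_w$. Denote its coefficients by $\tilde A,\tilde B$. Solving it gives
$$u_J=\sum_{\emptyset\ne H_1\subsetneq\dots\subsetneq H_n=J}(-1)^{n-1}\tilde A(H_1)\prod_{i=2}^n\tilde B(H_{i-1},H_i), \tag{7}$$
where the $H_i$ are unions of blocks. There are at most $D^{5\nu+n_c}$ terms.

*Step 4: summing over words.* Fix the vertex sets of all tuples and the orderings of the junctions. Call this the *skeleton*. Only junctions can have equal vertex sets, since $k\ge3$. So the skeleton determines all the forests $H^\circ$. It remains to sum over the types of the links.

Suppose that $H'\setminus H$ consists of $n'$ parts and $n_c'$ free cycles, with $L$ links in total. Condition on the labels $\mathbf a$ of the ends of its chains and of the essential vertices of its junctions. Then
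$$\tilde B(H,H')=\sum_{\mathbf a}\mathbb E_p\Big[g_{\mathbf a}\prod_{\text{new chains}}M_w(a,b)\prod_{\text{new cycles}}(\operatorname{tr}M_w-c_w)\Big].$$
There are at most $q^{kn'}$ choices of $\mathbf a$. The factor $g_{\mathbf a}$ does not depend on the new words. It satisfies $|g_{\mathbf a}|\le q^{kn'}$, because $p_{H^\circ}$ is a probability density on labels.

Write the square of $\tilde B$ using two independent kernels, multiply by $\alpha^L$, and sum over the new words. A chain of length $\ell$ becomes an entry of $\mathcal K^\ell$, and a cycle of length $\ell$ becomes $\Phi_\ell$. By Hölder's inequality and (4),
$$\sum_{\text{new words}}\alpha^L\tilde B(H,H')^2\le q^{4kn'}D^{-5n_c'},$$
uniformly in the words of $H$. The same argument applies to $\tilde A$.

Apply this bound to each term of (7), from the last factor to the first, and use the triangle inequality. For every skeleton,
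$$\sum_{\text{words}}\alpha^{\#\text{links}}u_J^2\le(qD)^{C\nu}D^{-3n_c}.$$

There are at most $D^{C\nu+n_c}$ isomorphism classes of skeletons with given $\nu,n_c$. Each has at most $N^V/((k-2)!)^{\#\text{links}}$ copies, and each type of a link corresponds to $(k-2)!$ orderings. Since $r^{|J|}N^V=\alpha^{|J|}N^{-\nu}$, (6) yields
$$\mathbb E\psi^2\le2\sum_{\nu\ge1}\sum_{n_c\ge0}\Big(\frac{(qD)^C}N\Big)^\nu\Big(\frac1{p_0D^2}\Big)^{n_c}.$$
Cauchy–Schwarz finishes the proof. ∎

## VI. Examples

### A. Random permutations below the transition

We prove Theorem 2. Rare permutations, such as those with a common fixed point, can spoil (4). We therefore reveal a coarse version of the permutations and check (4) for the conditional law. The walk counting draws on [20], and on the idea in [21] of randomizing over a fixed graph with well separated short cycles.

In both examples the permutations sit on the edges of a $\Delta$-regular base graph. For the scrambled model it has two vertices joined by $\Delta=k$ edges, and a type is a walk of two steps. For pairwise constraints it has one vertex with $T/2$ loops, $\Delta=T$, and a type is one step.

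In this subsection a *letter* $t$ is a directed base edge, with permutation matrix $U_t$. A word is a walk in the base, and it is *reduced* if it does not backtrack. Let $\mathcal R_n$ be the set of cyclically reduced closed words of length $n$. The adjacency spectrum of the $\Delta$-regular tree is $[-2\sqrt{\Delta-1},2\sqrt{\Delta-1}]$ [12]. So in both examples, $\rho$ is the norm of the sum over all types acting on that tree.

*The wiring.* For each base edge, split $[q]$ into *switches* of size $K$ or $K+1$, where $K$ is a large constant. Write the permutation on that edge as $\zeta\tau\xi^{-1}$. Here $\zeta,\xi$ are uniform, $\tau$ is uniform within each switch, and all are independent.

The *wiring graph* $G$ has $q$ *points* over each base vertex, together with all the switches. A switch is joined on one side to its image under $\xi$, and on the other to its image under $\zeta$. Put
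$$\bar U_t=\mathbb E[U_t\mid\xi,\zeta],\qquad \Xi_t=U_t-\bar U_t .$$
A walk in $G$ is *proper* if it does not backtrack and crosses each switch from one side to the other.

Let $h=\lceil\eta_0\log q\rceil$ and $g=\lfloor\eta\log q\rfloor$. Given $\varepsilon>0$, we choose in order $\eta_0$ small, $K$ large, $\eta<\eta_0$ small, and $\gamma$ small. Set $D=\lfloor q^\gamma\rfloor$.

**Lemma 3.** *With probability $1-o(1)$ the wiring is good, meaning that:*

*(G1) every connected subgraph with at most $8g$ edges has at most one cycle;*

*(G2) $\|\bar U_w-\Pi\|\le q^{-2}\Delta^{-|w|}$ for every reduced $w$ with $|w|\ge h$.*

*Proof.* The expected number of minimal subgraphs violating (G1) is at most $(K\Delta)^{O(g)}/q=o(1)$.

For (G2), consecutive letters of a reduced word meet through two independent uniform partitions of the points. Let $E,E'$ be the corresponding averaging projections. It suffices to show $\|EE'-\Pi\|\le\delta$ for an arbitrarily small constant $\delta$, since then $\|\bar U_w-\Pi\|\le\delta^{|w|-1}$.

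Let $X$ be the $n\times n$ matrix of intersection sizes of the two partitions. Then $\|EE'-\Pi\|\le\|X-\mathbb EX\|/K$. Fix a small $\delta'>0$. We claim that the sum of $X-\mathbb EX$ over every rectangle with sides $i\le j$ is at most $\delta'K\sqrt{ij}$ in absolute value.

This is automatic unless $i\ge\delta'^2j/4$. In that case the hypergeometric Chernoff bound gives failure probability at most $2(1+n/j)^{-\delta'^3Kj/16}$. There are at most $2(1+n/j)^{6j}$ rectangles with longer side $j$. For large $K$, a union bound proves the claim.

We now use [22, Lemma 3.3]. It states that a symmetric matrix $A$ with zero diagonal, absolute row sums at most $d$, and $|u^\top Av|\le a\|u\|\|v\|$ for all disjointly supported $0/1$ vectors has norm $O(a(1+\log(d/a)))$. Applied to the symmetric dilation of $X-\mathbb EX$, it gives $\|X-\mathbb EX\|=O(K\delta'\log(1/\delta'))$. ∎

Call a switch *frozen* if it lies on a proper cycle with at most $g$ switches. We reveal $\xi,\zeta$ and the restriction of $\tau$ to the frozen switches. Primes now denote a conditionally independent copy.

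By (G1), if $v\in\mathcal R_n$ and $n\le g$, every walk counted by $\operatorname{tr}U_v$ winds around one short cycle. So this trace is revealed, and we set $\varphi_v=0$. For $n>g$, set
$$\varphi_v=\operatorname{tr}U_v-\operatorname{tr}\bar U_v,\qquad F_n=\sum_{v\in\mathcal R_n}\varphi_v\varphi'_v .$$

**Lemma 4.** *Let $\beta=(1+\varepsilon)\sqrt{\Delta-1}$. For $g<n\le2D$,*
$$\mathbb E\big[\mathbf 1_{\rm good}F_n^{2D}\big]\le(D^C\beta^n)^{2D}.$$

*Proof.* Expand the power as a sum over $2D$ words of total length $L=2Dn$. Each word gives one trace in each of the two copies. Substitute $U_t=\bar U_t+\Xi_t$ everywhere. By the definition of $\varphi_v$, each trace contains at least one $\Xi$.

*Walk systems.* Call a maximal cyclic run of at least $h$ factors $\bar U$ a *jump*. Since $\Xi_t\Pi=\Pi\Xi_t=0$, we may replace its product by $\bar U_w-\Pi$, whose entries are bounded by (G2). Write out all the other matrix entries. A term with $j$ jumps becomes a system of $j$ open proper walks and at most $4D$ closed ones.

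A term has zero conditional mean if one copy has a factor $\Xi$ at an unfrozen switch that its walks visit only once. Discard these terms and take absolute values in the others. For a given walk system, the sum over the choices between $\Xi$ and $\bar U$ is then bounded by a factor $U(a,a')+2/K$ per visit.

*Geometry.* Let $\mathcal G$ be the union of the walks and of the short cycles through the frozen switches that they visit. Let $\chi$ be its number of vertices minus its number of edges. Mark the ends of open walks and the vertices of degree at least three. The marks cut $\mathcal G$ into $n_s$ *segments* and at most $4D$ unmarked cycles.

There are at most $2j$ vertices of degree one, so $\sum_{\deg\ge3}(\deg-2)\le2(j-\chi)$. With $y=2j-\chi$, it follows that
$$0\le j\le y,\qquad n_s\le3y. \tag{8}$$

Suppose that one copy traverses a segment exactly once. If an interior switch is frozen, the segment lies on a short cycle. Otherwise all its interior switches carry $\bar U$ and are outside jumps. In either case it has at most $h$ interior switches.

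No copy traverses an unmarked cycle exactly once. Such a cycle would have $n>g$ switches and carry a factor $\Xi$ at a frozen switch. It would then contain a short cycle, which is impossible.

Hence each copy visits at most $(h+2)n_s$ switches exactly once. Also, at most $(g+2)n_s$ switches of $\mathcal G$ are not visited at all.

*Number of shapes.* A *shape* consists of $\mathcal G$, the sides of its switches, the walks and the positions of the jumps, up to isomorphism and without letters. The graph and the jumps can be chosen in $D^{C(y+D)}$ ways.

By (G1), at most two non-backtracking walks of a given length at most $2g$ join two given vertices. So a walk is specified by its position every $g$ letters, with one binary choice each time. Since $|\mathcal G|\le D^C$, this contributes a factor $D^{C(L/g+y+D)}$. Here $D^{C/g}$ is arbitrarily close to $1$ when $\gamma/\eta$ is small.

*Number of letterings.* Read the words along the first copy. The first letter of a word has at most $2\Delta$ values, and each later letter at most $\Delta-1$. A letter at a previously visited switch is forced. This copy visits at most $L/2+(h+2)n_s$ switches.

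The choices of letters inside jumps are paid for by the factors $\Delta^{-|w|}$ in (G2). Including the unvisited switches, letterings and jumps together contribute at most
$$q^{-2j}(\Delta-1)^{L/2}(2\Delta)^{2D+Chy}.$$

*Embeddings and weights.* The expected number of embeddings of a lettered shape in $G$ is at most
$$q^\chi\prod_{\text{switches}}K^{-1}(K+2)^{\deg}.$$
Given the wiring, different switches are independent. By Hölder's inequality, a switch with $i\ge1$ visits in total, frozen or not, has expected weight at most $K^{-1}(1+2/K)^i+(2/K)^i$.

Combine the two factors of each switch. A switch of degree two costs at most $e^{Ci/K}$ if $i\ge2$, at most $4$ if $i=1$, and at most $2K$ if $i=0$. A marked switch costs at most $(2K)^{\deg}e^{Ci/K}$. The total is at most
$$q^\chi e^{CL/K}\,4^{Chy}(2K)^{Cgy}.$$

The constants $C$ in these three counts are absolute. Multiplying the counts and using $\chi-2j=-y$, the terms with given $j,y$ contribute at most
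$$(D^C\beta^n)^{2D}\Big(q^{-1}D^C(2\Delta)^{Ch}(2K)^{Cg}\Big)^y .$$
Our order of choices makes the last bracket at most $q^{-1/2}$. Summing over $0\le j\le y$ proves the lemma. ∎

*Proof of Theorem 2.* The hypothesis says $\alpha\mu^2\rho<1$. Choose $\varepsilon$ so that $\vartheta=\alpha\mu^2\rho(1+\varepsilon)^4<1$. By Lemmas 3 and 4 and Markov's inequality, with probability $1-o(1)$ the wiring is good and the revealed data satisfy
$$\|F_n\|_{L^{2D}}\le D^C\beta^n\qquad(g<n\le2D). \tag{9}$$
We condition on such data and check (4).

*Cycles.* We have $\operatorname{tr}M_w=\mu^\ell(\operatorname{tr}U_v-1)$, where $v$ is the cyclic reduction of $w\in\mathcal T^\ell$. Choose $c_w$ so that $\operatorname{tr}M_w-c_w=\mu^\ell\varphi_v$, with $\varphi_v=0$ for the empty word.

The number of $w\in\mathcal T^\ell$ that reduce to a given reduced word of length $n$ depends only on $n$. Over the whole tree, these numbers have $\ell^2$ norm at most $\rho^\ell$. So each is at most $\rho^\ell(\Delta-1)^{-n/2}$.

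For $i\ge1$, a word in $\mathcal R_n$ is the cyclic reduction of $(\Delta-2)(\Delta-1)^{i-1}$ reduced words of length $n+2i$. Since $\varphi_v$ is invariant under rotation, the starting base vertex plays no role. We obtain
$$\Phi_\ell=(\alpha\mu^2)^\ell\sum_{g<n\le2\ell}a_{\ell,n}F_n,\qquad 0\le a_{\ell,n}\le(\ell+1)\rho^\ell(\Delta-1)^{-n/2}.$$
The sum is empty unless $\ell>g/2$. By (9), $\|\Phi_\ell\|_{L^D}\le D^C\vartheta^{g/2}\le D^{-6}$ for small $\gamma$.

*Paths.* Weight the base graph by the orthogonal matrices $U_t\otimes U_t'$ restricted to $\mathbf 1^\perp\otimes\mathbf 1^\perp$. Let $\mathcal A$ and $\mathcal B$ be its adjacency and non-backtracking matrices. By the Ihara–Bass formula [23], the eigenvalues of $\mathcal B$ are $\pm1$ and the roots of $z^2-\omega z+\Delta-1$, for $\omega$ in the spectrum of $\mathcal A$. Non-real roots have modulus $\sqrt{\Delta-1}$.

Take $n=2D$. By (G2),
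$$\operatorname{tr}\mathcal B^n=\sum_{v\in\mathcal R_n}(\operatorname{tr}U_v-1)(\operatorname{tr}U_v'-1)=F_n+O(1).$$
Since $n$ is even, the spectral radius $z_*\ge\sqrt{\Delta-1}$ of $\mathcal B$ satisfies $z_*^n\le|F_n|+Cq^2\beta^n$. Thus (9) gives $\|z_*\|_{L^{4D}}\le(1+o(1))\beta$.

Now $\|\mathcal A\|\le2z_*$. For pairwise constraints, $\|\mathcal K\|=\alpha\mu^2\|\mathcal A\|$. For the scrambled model, $\|\mathcal K\|\le\alpha\mu^2\|\mathcal A^2-k\|\le\alpha\mu^2(4z_*^2-k)$. In both cases
$$\|\mathcal K\|\le\alpha\mu^2\rho\,\big(z_*/\sqrt{\Delta-1}\big)^4 ,$$
and the $L^D$ norm of the right side is at most $\vartheta+o(1)$.

*Individual kernels.* Fix $f$, written as a multilinear polynomial. Suppose that $\operatorname{Corr}_p(f)>N^{-1/3}$ with conditional probability at least $1/q$.

All tuple probabilities lie in $[(1-\lambda)r,1/2]$. Expanding $f$ in the orthogonal basis given the labels shows that $\|f\|_{L^2}$, under any of these kernels, is within a factor $N^{CD}$ of the largest coefficient of $f$. These norms therefore fall into $O(D\log N)\le q^2$ dyadic classes.

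So there is an event of conditional probability at least $q^{-3}$ on which the correlation exceeds $N^{-1/3}$ and the norm varies by a factor at most $2$. Condition the prior on this event. The $L^D$ norms above grow by at most $q^{6/D}=1+o(1)$, so (4) holds. Under this prior $\mathbb E[fx]\ge\frac12N^{-1/3}\|f\|_{L^2}\|x\|_{L^2}$, which contradicts Proposition 2 for small $\gamma$. ∎

### B. Learning the scrambled block model

We prove Theorem 3. Here $U_{(i,j)}$ is the matrix of $\pi_j^{-1}\pi_i$.

Hold out each hyperedge with a small constant probability $\delta$, so that the strict inequality on $\kappa$ survives. Up to total variation $O(N^kr^2q^{k-1})=o(1)$, the two samples are independent given the labels. We compute (1) on the retained sample and write $\alpha$ for its density.

*Weights.* In case (a), color the edges of the $k$-regular tree properly with $k$ colors, and let $o$ be its root. Let $W_{(i,j)}$ move along color $i$ and then color $j$. Compress it to the vertices at even distance at most $2R$ from $o$.

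Put $A=\sum_tW_t$, $m=\|A\|$ and $s=\lambda m$. These are valid bounds in Sec. IV, because the $W_t$ are entrywise nonnegative contractions and $\|M_t\|\le\lambda$. As $R$ grows, $m$ tends to $3k-4$. Fix $R$ with $\alpha\lambda^2m>1$.

The number $Z=A^\ell(o,o)$ of words of weight one is at least $m^\ell/C$. Each of these words cancels completely, so $U_w=I$ whatever the permutations. Two independent uniform words of weight one agree on their first $j$ letters with probability
$$P_j\le Z^{-2}(A^j\mathbf 1)(o)\,m^{2(\ell-j)}\le Cm^{-j}.$$

In case (b), take $W_t=U_t$, $m=T$ and $s=\lambda T$, and compute $S^o$ for every $o\in[q]$. In the analysis of $S_{uv}$ we use $o=\sigma_v$. Words of weight one fix $o$, and their number is $Z\ge T^\ell/q$ by Cauchy–Schwarz. By [24], $\|T^{-1}\sum_tU_t-\Pi\|\le(3k-4)/T+o(1)$ with high probability. So for a constant $\omega<1$,
$$P_j\le T^{-j}(1+q\omega^{\ell-j})^2 .$$

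In both cases,
$$\sum_{j\le\ell}(\alpha\lambda^2)^{-j}P_j\le C. \tag{10}$$

*Features.* By (3), a rescaling $\hat S_{uv}=(1+o(1))\,N S^o_{uv}/(qZ(\alpha\lambda)^\ell)$ has conditional mean exactly $\mathbf 1\{\sigma_u=\sigma_v\}-1/q$. We claim that for $v\neq v'$,
$$\mathbb E[\hat S_{uv}\hat S_{uv'}\mid\sigma_v=\sigma_{v'}=b]\le C/q. \tag{11}$$

By Lemma 1(3), we need only consider paths that share their first $j<\ell$ tuples. Their words agree on at least $j-1$ letters. The two branches contribute $q^2\lambda^{2(\ell-j)}$ times two entries of the form $(U_w-\Pi)(a,b)$. Bound one entry by $1$. The other has mean absolute value at most $2/q$, because the label at the start of its branch is uniform. After normalization, these pairs contribute at most $(C/q)(\alpha\lambda^2)^{-j}P_{\max(j-1,0)}$. Now (10) gives (11).

Take $n=q^{C_1}$ vertices as *anchors*, with $C_1$ large. For every other vertex $u$, let $y_u$ be the vector consisting of the constant $1$ and the rescaled statistics from $u$ to all anchors. In case (b) we include all values of $o$. Put
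$$z_b(u)=\frac1q+\frac qn\sum_{v\text{ anchor}}\mathbf 1\{\sigma_v=b\}\,\hat S_{uv}.$$
This equals $\langle\phi_b,y_u\rangle$ for a vector $\phi_b$ of norm at most $q^C$, which the algorithm does not know.

Apply Lemma 1(1)–(2) and Chebyshev's inequality. With high probability, for all $a,b$, the mean of $z_b$ over the vertices of label $a$ is within $q^{-2}$ of $\mathbf 1\{a=b\}$. So the class means $\bar y_a$ of the vectors $y_u$ form a matrix whose least singular value is at least $q^{-C}$. Also $\operatorname{avg}_u\|y_u\|^2\le q^C$ with high probability. Finally, (11) and Lemma 1(1) give
$$\mathbb E\mathcal V\le C,\qquad \mathcal V=\sum_b\operatorname{avg}_uz_b(u)^2 . \tag{12}$$

*Recovering the kernel.* For $3\le j\le k$, average $y_{e_1}\otimes y_{e_2}\otimes y_{e_j}$ over the held-out hyperedges that avoid the anchors. Condition on the labels and the features, and apply Chebyshev's inequality. With high probability the average equals
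$$(1-\lambda)\,\bar y^{\otimes3}+\frac\lambda q\sum_{b\in[q]}\bar y_{\pi_1^{-1}b}\otimes\bar y_{\pi_2^{-1}b}\otimes\bar y_{\pi_j^{-1}b}+O(N^{-1/4}),$$
where $\bar y$ is the observed overall mean. Subtract the first term.

We use the following result [25, Theorem 2.3]. If the factor matrices of an order-three tensor have bounded columns and polynomially bounded condition numbers, its rank-one terms can be recovered in polynomial time, with error polynomially larger than the noise. After rescaling, all the relevant quantities here are polynomial in $q$.

The constant coordinate fixes the scale of each factor. So we obtain every $\bar y_a$ within $N^{-1/5}$, grouped into the triples above. The $\bar y_a$ are at distance at least $q^{-C}$ from each other. Matching them determines all $\pi_j^{-1}\pi_1$, and hence the kernel, up to renaming labels.

*Recovering the labels.* For each $a$, minimize $\operatorname{avg}_u\langle\phi,y_u\rangle^2$ over vectors of norm at most $q^C$ whose inner product with the estimate of $\bar y_a$ is at least $3/4$. This program is convex, and $\phi_a$ is feasible.

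Let $\hat z_a(u)=\langle\phi,y_u\rangle$ at the minimizer. Then $\hat z_a$ has mean at least $1/2$ on class $a$, and $\sum_a\operatorname{avg}_u\hat z_a(u)^2\le\mathcal V$. Give $u$ the label $a$ with probability proportional to $\hat z_a(u)^2$. By Cauchy–Schwarz, the expected fraction of correct labels is
$$\operatorname{avg}_u\frac{\hat z_{\sigma_u}(u)^2}{\sum_a\hat z_a(u)^2}\ge\frac1{4\mathcal V}.$$
Hoeffding's inequality, and Markov's inequality applied to (12), prove Theorem 3. ∎

## VII. Conclusion

For symmetric kernels, ignorance of the rule does not move the detection threshold. For non-symmetric kernels with many labels it does, at least for low-degree polynomials. In the worst case the required density grows by a factor between $\frac12\sqrt{k(k-1)}$ and $\frac12\sqrt{k(k-1)}+\frac12$, and one universal choice of weights attains the upper value.

In the scrambled block model, the region
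$$1<\kappa<\frac{k(k-1)}{3k-4}$$
is easy when the random permutations are known and low-degree hard when they are not. Above this region they can be learned exactly.

Three questions remain open: the exact value of $\kappa_*$ within (2), the largest range of $q$ for which the results hold, and whether the hardness follows from a standard complexity assumption.
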